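# Tight Bounds on the Ambiguity of the D-L Hierarchy of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-L hierarchy of Li, Dong, Zhou and Rush orders graph neural networks (GNNs) by the region over which a node aggregates. They proved that radius $k$ suffices to discriminate all graphs with at most $k+1$ nodes. We extend this guarantee to graphs of arbitrary size $n$ by bounding how many non-isomorphic graphs can share one output. Let $t=n/k\ge2$ and $k\ge\log n$. We show that a GNN of radius $k$ determines every connected graph up to $2^{O(t\log^2t)}$ candidates. For each fixed $t$, this list is bounded however large the graph is. Without connectivity the bound is $2^{O(t\log n+t\log^2t)}$, and one layer attains it. Once $t$ exceeds an absolute constant, both exponents are optimal up to constant factors among networks of any depth. For fixed $k$ we obtain the exponent $O(n^{1+1/k}\log n)$. This is optimal up to the logarithm for $k=1,2,3,5$, and for every $k$ under the Erdős girth conjecture.

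## 1 Introduction

Graph neural networks describe a graph by combining many local views of it. Networks that aggregate over immediate neighbours are limited by the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019), and a natural remedy is to enlarge the view. Li et al. (2019) organized such enlargements into the aggregation regions $D_1\subseteq L_1\subseteq D_2\subseteq L_2\subseteq\cdots$. Their Theorem 4 shows that this hierarchy has unbounded power: some GNN aggregating over $L_k$ discriminates all graphs with at most $k+1$ nodes.

In that range, each node sees its whole component. An exact guarantee cannot reach much further, because $L_k$ confuses a cycle of length $4k+4$ with two cycles of length $2k+2$. This example does not say how serious the failure is. A network might narrow its input down to a few possibilities, or it might lose almost all the structure.

In this work, we determine how much is lost. For every radius $k\ge\log n$, with $n/k$ above an absolute constant, we find the number of missing bits up to a constant factor. On connected graphs this number depends only on $n/k$. For example, a connected graph with $1000k$ nodes is determined up to a number of candidates that does not grow with $k$. We assume nothing about degrees, cycles or symmetries. We also show that depth is necessary for this phenomenon, whereas on unrestricted graphs depth saves at most a constant factor.

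## 2 Related Work

Several works study networks that see the isomorphism type of a neighbourhood. Chen et al. (2020) use such networks to count substructures. Papp and Wattenhofer (2022) show that the resulting hierarchy is incomparable with higher-dimensional WL. Luo and Virtema (2026) give a logical treatment through templates.

The closest work on exact discrimination is that of Chen, Zhang and Wang (2025). They prove that radius $k$ discriminates connected graphs with no cycle longer than $2k+1$, under a separability assumption when $k\ge2$. They also record the two-cycle example above. These results give classes on which discrimination succeeds, or pairs on which it fails. We bound the extent of the failure on all graphs.

The one-layer problem is the graph shotgun assembly of Mossel and Ross (2019), which has mainly been studied for random inputs (see Johnston et al., 2022). Bordenave and Caputo (2015) and Benjamini and Ellis (2023) study sparse graphs with prescribed neighbourhoods of a fixed radius. We know of no earlier tight worst-case bound when the radius grows.

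Our proofs use several existing ideas. We cut graphs into clusters by ball growing (Awerbuch, 1985; Leighton and Rao, 1999). Lemma 3 adapts the elementary volume argument of Benjamini, Finucane and Tessera (2017), who showed that roughly transitive graphs of nearly linear diameter converge to a circle. We need a quantitative version that assumes only local symmetry. Our division into rare and repetitive regions is analogous to the treatment of periodicity in string algorithms (Kempa and Kociumaka, 2019). The lower bounds use graph coverings (Angluin, 1980) and a greedy high-girth construction in the spirit of Erdős and Sachs (1963).

## 3 Background

Graphs are finite and simple, with constant initial features. We omit the self-loops of Li et al., which carry no information. Logarithms have base 2, and implied constants are absolute unless a subscript indicates otherwise.

For $G=(V,E)$, let $d(u,v)$ be the distance and $B(v,r)=\{u:d(u,v)\le r\}$. Write $G[v,r]$ for the subgraph induced on $B(v,r)$ and rooted at $v$. The region $L_k(v)$ is $G[v,k]$. The region $D_k(v)$ is obtained from it by deleting the edges whose ends are both at distance $k$ from $v$.

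A GNN with aggregation region $G_v$ has layers

$$a_v^{(l)}=\operatorname{Agg}\big|_{G_v}(H^{(l-1)}),\qquad h_v^{(l)}=\operatorname{Com}(h_v^{(l-1)},a_v^{(l)}).$$

Here Agg is any isomorphism-invariant function of the rooted region labelled by the previous representations. The output is the multiset of final node representations. We write $\mathcal G(D_k)$ and $\mathcal G(L_k)$ for the corresponding classes. We take them cumulatively, so that $\mathcal G(D_k)\subseteq\mathcal G(L_k)\subseteq\mathcal G(D_{k+1})$.

## 4 A Quantitative Framework for Discriminative Power

Let $\mathcal A_n$ be the set of graphs with at most $n$ nodes, and let $\mathcal C_n$ be the connected ones.

**Definition 1.** The *ambiguity* $\alpha(f,\mathcal S)$ of a network $f$ on a set $\mathcal S$ is the logarithm of the largest number of pairwise non-isomorphic graphs in $\mathcal S$ that receive the same output.

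Thus $f$ discriminates $\mathcal S$ exactly when $\alpha(f,\mathcal S)=0$. The theorem of Li et al. says that $\alpha(f,\mathcal A_{k+1})=0$ for some $f\in\mathcal G(L_k)$.

### 4.1 Constructing the Networks

Like the construction of Li et al., ours aggregates by taking a canonical form.

**Definition 2.** The *canonical network* $f_k^\lambda\in\mathcal G(D_k)$ has $\lambda$ layers. In each layer, $h_v^{(l)}$ is an integer encoding the isomorphism type of the rooted graph $D_k(v)$ labelled by $H^{(l-1)}$.

We call the rooted isomorphism type of $D_k(v)$ the *card* of $v$. The output of $f_k^1$ is the multiset of cards, called the *deck*. Cards carry no node identifiers, so the deck does not specify how they overlap.

## 5 Theoretical Properties

Throughout, $t=n/k$. Our main result concerns connected graphs.

**Theorem 1.** *If $\log n\le k\le n/2$, then $\alpha(f_k^n,\mathcal C_n)=O(t\log^2t)$.*

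For fixed $t$, a constant number of further bits therefore identifies the graph. This is far less than the $\log n$ bits needed to name even one node.

The proof cuts the graph along $O(t\log t)$ nodes and locates each of them in the relevant cards using $O(\log t)$ bits. If some node representation is rare, it supplies landmarks for doing so. If none is rare, we show that the graph is a thickened cycle, whose length can be estimated accurately from the number of nodes.

A local form of this argument handles all graphs with one layer.

**Theorem 2.** *The network $f_k^1$ satisfies:*

- *(a) $\alpha(f_k^1,\mathcal A_n)=0$ if $n\le2k$;*
- *(b) $\alpha(f_k^1,\mathcal A_n)=O(t\log n+t\log^2t)$ if $\log n\le k\le n/2$;*
- *(c) $\alpha(f_k^1,\mathcal A_n)=O(n^{1+1/k}\log n)$ for all $k\ge1$.*

Part (a) contains the theorem of Li et al. It is elementary, and essentially the same argument appears in Johnston et al. (2022). Parts (b) and (c) cover all remaining sizes.

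The next theorem limits what any architecture at this level can achieve.

**Theorem 3.** *There are absolute constants $n_0,t_0$ such that the following hold for all $n\ge n_0$ and every $f\in\mathcal G(L_k)$, of any depth.*

- *(a) If $k\ge\log n$ and $t\ge t_0$, then $\alpha(f,\mathcal C_n)=\Omega(t\log^2t)$.*
- *(b) If $k\ge\log n$ and $t\ge5$, then $\alpha(f,\mathcal A_n)=\Omega(t\log n+t\log^2t)$.*
- *(c) If $k\le\log n$, then $\alpha(f,\mathcal C_n)=\Omega(n^{1+1/(4k+4)}\log n)$. For each fixed $k$ for which the girth conjecture holds, $\alpha(f,\mathcal C_n)=\Omega_k(n^{1+1/k})$ as $n\to\infty$.*
- *(d) If $f$ has at most $t/7$ layers, then $\alpha(f,\mathcal C_n)\ge\log n-O(1)$.*

The girth conjecture for $k$ asserts that, for all large $m$, some $m$-node graph has girth at least $2k+2$ and $\Omega_k(m^{1+1/k})$ edges. It holds for $k=1,2,3,5$ (Benson, 1966; see Füredi and Simonovits, 2013).

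Part (d) shows that a bound independent of $n$, as in Theorem 1, requires depth at least proportional to $t$. Table 1 collects the bounds.

| Graphs | Radius | Ambiguity attained in $\mathcal G(D_k)$ | Lower bound for $\mathcal G(L_k)$ |
|---|---|---|---|
| All | $k\ge n/2$ | $0$ | $0$ |
| Connected | $\log n\le k\le n/t_0$ | $O(t\log^2t)$ | $\Omega(t\log^2t)$ |
| All | $\log n\le k\le n/5$ | $O(t\log n+t\log^2t)$ | $\Omega(t\log n+t\log^2t)$ |
| All or connected | $k\le\log n$ | $O(n^{1+1/k}\log n)$ | $\Omega(n^{1+1/(4k+4)}\log n)$ |
| All or connected | $k=1,2,3,5$ | $O(n^{1+1/k}\log n)$ | $\Omega(n^{1+1/k})$ |

*Table 1: Bits left undetermined on graphs with at most $n$ nodes, for large $n$.*

The results can also be read as exact discrimination. A *tag* is a bit string that depends only on the isomorphism type of the graph and is given to every node as its initial feature.

**Corollary 1.** *Let $n\ge n_0$, $k\ge\log n$ and $t\ge\max(t_0,2)$. Tags of $\Theta(t\log^2t)$ bits are necessary and sufficient for some GNN in $\mathcal G(L_k)$ to discriminate all connected graphs with at most $n$ nodes.*

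For sufficiency, number the graphs that share each output of $f_k^n$. For necessity, note that the family constructed for Theorem 3(a) does not depend on $f$. Its members therefore need distinct tags.

## 6 Conclusion

We extended the discrimination theorem for the D-L hierarchy from $k+1$ nodes to a quantitative bound at every size. For $\log n\le k\le n/t_0$, the number of missing bits is now known up to constant factors, both for connected graphs and for all graphs. Like the original theorem, these results concern expressive power, and they do not assert that the networks are efficient to evaluate or train. We have not determined the exact size at which ambiguity first appears. For $k<\log n$, the gaps shown in Table 1 remain.

## References

- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
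- I. Benjamini and D. Ellis. On the structure of random graphs with constant $r$-balls. J. Eur. Math. Soc., 2023.
- I. Benjamini, H. Finucane and R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. Combinatorica, 2017. arXiv:1203.5624.
- C. T. Benson. Minimal regular graphs of girths eight and twelve. Canad. J. Math., 1966.
- C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. Probab. Theory Relat. Fields, 2015.
- Z. Chen, L. Chen, S. Villar and J. Bruna. Can graph neural networks count substructures? NeurIPS, 2020.
- Z. Chen, Q. Zhang and R. Wang. On the expressive power of subgraph graph neural networks for graphs with bounded cycles. arXiv:2502.03703, 2025.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- Z. Füredi and M. Simonovits. The history of degenerate (bipartite) extremal graph problems. In *Erdős Centennial*, 2013.
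- T. Johnston, G. Kronenberg, A. Roberts and A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.
- D. Kempa and T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. STOC, 2019.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
- M. L. Li, M. Dong, J. Zhou and A. M. Rush. A hierarchy of graph neural networks based on learnable local features. arXiv:1911.05256, 2019.
- H. Luo and J. Virtema. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- E. Mossel and N. Ross. Shotgun assembly of labeled graphs. IEEE Trans. Netw. Sci. Eng., 2019.
- P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. ICML, 2022.
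- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## 7 Appendixes

### 7.1 Assembling a Graph from Its Cards

To bound a family of graphs with a common output, we describe each member to a decoder who knows $n$, $k$ and that output. If $b$ bits determine the member up to isomorphism, the family has at most $2^b$ isomorphism classes.

For each card, fix a representative with ordered nodes. Whenever we use the card of a node $x$, we fix an isomorphism from $D_k(x)$ to this representative. The image of a node is its *position* in the card.

In Sections 7.1–7.3 and 7.4.2 we assume $\log n\le k\le n/2$, so $t\ge2$. We may also assume $k\ge72$, since otherwise $n$ is bounded. Set

$$s=3\lfloor k/72\rfloor,\qquad\text{so that}\qquad k/48\le s\le k/24\quad\text{and}\quad n/s\le48t.$$

Since $23s\le k-1$, the card of $x$ contains all of $G[x',9s]$ whenever $d(x,x')\le14s$.

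Call $G$ *wide* if every node has another node at distance exactly $8s$. A card with no node at distance $8s$ from its root is an entire component. Counting these cards determines all components that are not wide, with their multiplicities. It therefore suffices to describe wide graphs.

A *layout* is a sequence of centres $x_1,\dots,x_m$ and integer radii $0\le a_i\le7s-3$ such that the balls $B(x_i,a_i)$ cover $V$. Define the *shell* $\Sigma(x,a)=\{v:a\le d(x,v)\le a+2\}$, and put

$$R_i=V\setminus\bigcup_{j<i}B(x_j,a_j),\qquad C_i=R_i\cap B(x_i,a_i),\qquad T_i=R_i\cap\Sigma(x_i,a_i).$$

The clusters $C_i$, some of which may be empty, partition $V$.

**Lemma 1.** *Suppose a layout has $m=O(t)$ and $\sum_i|T_i|=O(t\log t)$. A decoder who knows the card of each centre can recover $G$ from $O(t\log^2t)$ bits and the answers to a list of queries with the following properties.*

- *A query $(i,j,v)$ has $v\in T_i\cap B(x_j,7s)$ and asks for the position of $v$ in the card of $x_j$. The decoder knows $i$ and $j$.*
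- *Each pair $(i,v)$ occurs in at most two queries.*

*If $|\Sigma(x_i,a_i)|=O(t)$, and the decoder knows $a_i$ and the position of $x_i$ in the card of $x_j$, then the answer takes $O(\log t)$ bits.*

*Proof.* Let $\partial_i$ consist of the nodes of $R_{i+1}$ with a neighbour in $C_i$. These nodes have distance $a_i+1$ from $x_i$, so $\partial_i\subseteq T_i$. Put $W=\bigcup_i\partial_i$ and $T=\bigcup_iT_i$, and number the nodes of $T$.

For each $j$ and each $v\in(T\cap C_j)\cup\partial_j$, we record:

- the index $j$ and the number of $v$;
- whether $v\in\partial_j$ and whether $v\in W$;
- an index $i$ with $v\in T_i$, taking $i=j$ when $v\in\partial_j$.

We then make the query $(i,j,v)$. A pair $(i,v)$ is used at most once for $\partial_i$ and once for the cluster containing $v$. For each $j$ we also record whether $x_j\in C_j\setminus W$. The records take $O(t\log^2t)$ bits.

We claim that the decoder can find $C_j$ in the card of $x_j$. It knows the positions of $S_j=(C_j\cap W)\cup\partial_j$. A node of $C_j\setminus W$ has no neighbour in an earlier cluster, and its neighbours in later clusters lie in $\partial_j$. Hence $C_j\setminus W$ is a union of components of $G-S_j$, and all edges meeting these components appear in the card. Let $K$ be one of these components.

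- If $K$ has no neighbour in $S_j$, then it is a component of $G$ and contains $x_j$.
- If $u\in K$ has a neighbour in $\partial_j$, then $d(x_j,u)=a_j$, so $u\in T_j$.
- If $u\in K$ has a neighbour in $C_j\cap\partial_i$, then $i<j$ and $a_i<d(x_i,u)\le a_i+2$, so $u\in T_i$.

Thus $K$ contains a node that the decoder knows to lie in $C_j\setminus W$. Exploring from these nodes while avoiding $S_j$ recovers exactly $C_j\setminus W$. This proves the claim.

The decoder now knows the piece with node set $C_j\cup\partial_j$ and all edges within this set that meet $C_j$. Every edge of $G$ lies in the piece of the first cluster it meets. Nodes shared by different pieces lie in $W$ and are numbered. Gluing the pieces therefore recovers $G$.

Finally, every query has $d(x_i,x_j)\le14s$, so $\Sigma(x_i,a_i)$ is visible in the card of $x_j$. Under the last hypothesis it suffices to give the rank of $v$ in this shell. ∎

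Let $I=\{6s,6s+3,\dots,7s-3\}$, a set of $s/3$ radii.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. For any $x_i$ and $R_i$, at least a third of the choices $a_i\in I$ satisfy*

$$|\Sigma(x_i,a_i)|\le9n/s\qquad\text{and}\qquad|T_i|\le c_1(1+|C_i|/s)\log t.$$

*Proof.* The shells for $a\in I$ are disjoint, so at most $s/9$ of them violate the first inequality.

Put $\varphi(a)=s+|R_i\cap B(x_i,a-1)|$. The numbers $\log(\varphi(a+3)/\varphi(a))$ for $a\in I$ are nonnegative, and their sum is at most $\log(49t)$. So at most $s/9$ of them exceed $9\log(49t)/s$. This threshold is $O(1)$, because $48s\ge k\ge\log t$.

For each remaining radius $a$,

$$|T_i|=\varphi(a+3)-\varphi(a)=O\!\left(\frac{\log t}{s}\right)\varphi(a),$$

and $\varphi(a)\le s+|C_i|$. ∎

We call such radii *good*. In a layout with $m=O(t)$, the indices with good radii contribute $O((m+n/s)\log t)=O(t\log t)$ to $\sum_i|T_i|$.

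### 7.2 The Structure of Repetitive Regions

Let $q\ge1$ be an integer. A set $Y\subseteq V$ is *$q$-homogeneous* if, for all $u,v\in Y$, some node $v'\in B(u,q)$ satisfies $G[v',8s]\cong G[v,8s]$. A cycle is *isometric* if distances along it equal distances in $G$.

**Lemma 3.** *Let $G\in\mathcal A_n$ be wide. Let $Y$ be $q$-homogeneous and contain a ball of radius $4s$, where $qt^{40}\le s$. There is an integer $\rho$ with $q\le\rho\le qt^{40}/100$ such that:*

- *(i) $|B(v,4\rho)|\le240t\rho$ for all $v\in Y$;*
- *(ii) $|B(y,3s)|\le112\,|B(y,s)|$ whenever $B(y,4s)\subseteq Y$;*
- *(iii) if $G$ is connected and $Y=V$, then there is an isometric cycle of length at least $5s$ that passes within distance $2\rho$ of every node.*

*Proof.* Put $\beta(r)=\min_{v\in Y}|B(v,r)|$. Homogeneity gives

$$\beta(r)\le|B(v,r)|\le\beta(r+q)\qquad(v\in Y,\ r\le8s).\tag{1}$$

Since $G$ is wide, $Y$ contains a geodesic of length $4s$. For $1\le r\le s$, at least $s/r$ disjoint balls of radius $r$ can be centred on it. Hence

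$$r\le\beta(r)\le rn/s\le48tr\qquad(1\le r\le s).\tag{2}$$

**Choosing the scale.** Let $\rho_0=q$ and $\rho_{j+1}=3\rho_j+1+q$. Solving the recurrence gives $\rho_j\le2q3^j$. Let $J$ be least with $(4/3)^J>96t$. Then $3^J\le(4/3)^{4J}\le(128t)^4$, so $\rho_J\le qt^{40}/100\le s/100$.

If $\beta(\rho_{j+1})\ge4\beta(\rho_j)$ held for all $j<J$, then (2) would give $4^Jq\le\beta(\rho_J)\le96tq3^J$, contradicting the choice of $J$. So some $\rho=\rho_j$ with $j<J$ satisfies

$$\beta(3\rho+1+q)<4\beta(\rho).\tag{3}$$

Part (i) follows from (1) and (2), since $|B(v,4\rho)|\le\beta(5\rho)$. We also obtain the following property.

> $(*)$ There are no four nodes of $Y$, pairwise more than $2\rho$ apart, with three of them within distance $2\rho+1$ of the fourth.

Indeed, their $\rho$-balls would be disjoint subsets of one ball of radius $3\rho+1$, contradicting (1) and (3).

**A ball lies along a geodesic.** Let $B(y,4s)\subseteq Y$. Take a geodesic of length $8s$ starting at $y$. Its midpoint lies in $Y$, so homogeneity transports it to a path $\gamma(-4s),\dots,\gamma(4s)$ with $d(y,\gamma(0))\le q$. This path is again a geodesic, since a shorter path between its ends would lie in $G[\gamma(0),8s]$ and could be transported back.

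We claim that every node of $B(y,3s)$ is within $2\rho$ of $\gamma$. Otherwise, along a shortest path from $y$ to a counterexample, we find $z\in B(y,3s)$ at distance exactly $2\rho+1$ from $\gamma$. Let $\gamma(i)$ be nearest to $z$. Then $|i|\le3s+4\rho$. The four nodes $z$, $\gamma(i)$ and $\gamma(i\pm(2\rho+1))$ therefore exist and lie in $Y$, and they violate $(*)$.

**Proof of (ii).** By the claim, $B(y,3s)$ is covered by the balls of radius $3\rho$ about the nodes $\gamma(j\rho)$ with $|j\rho|\le3s+3\rho$. These centres lie in $Y$, and there are at most $7s/\rho$ of them. By (1) and (3),

$$|B(y,3s)|\le28(s/\rho)\beta(\rho).$$

On the other hand, $B(y,s)$ contains at least $s/(4\rho)$ disjoint $\rho$-balls centred along a geodesic from $y$. Comparing the two estimates proves (ii).

**Proof of (iii).** Choose any $y_0$, let $y$ be a node farthest from it, and take $\gamma$ as above. For $z\in B(y,3s)$, let $\pi(z)$ be the index of a nearest node of $\gamma$. Let $\Phi$ consist of the edges $zz'$ inside $B(y,3s)$ with $\pi(z)<0\le\pi(z')$.

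Such an edge has $\pi(z')-\pi(z)\le4\rho+1$, so both its ends lie in $B(y,8\rho)$. Every closed walk inside $B(y,3s)$ uses $\Phi$ an even number of times.

The segment of $\gamma$ from $\gamma(-s)$ to $\gamma(s)$ uses $\Phi$ exactly once. A shortest path from $y_0$ to either end of this segment avoids $B(y,8\rho)$. Otherwise its length would be at least

$$(d(y_0,y)-8\rho)+(s-9\rho)>d(y_0,y).$$

So some closed walk uses $\Phi$ an odd number of times. Let $Z$ be a shortest such walk.

A shortcut between two positions of $Z$ would split it into two shorter closed walks, one of which uses $\Phi$ an odd number of times. Hence $Z$ is an isometric cycle. It meets $B(y,8\rho)$ and leaves $B(y,3s)$, so its length is at least $2(3s-8\rho)\ge5s$.

Suppose a node had distance exactly $2\rho+1$ from $Z$. Together with a nearest node of $Z$ and the two nodes $2\rho+1$ steps from that one along $Z$, it would violate $(*)$. Since $G$ is connected, every node is within $2\rho$ of $Z$. ∎

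### 7.3 Proof of Theorem 1

**Theorem.** *If $\log n\le k\le n/2$, then $\alpha(f_k^n,\mathcal C_n)=O(t\log^2t)$.*

*Proof.* Let $\mathcal F\subseteq\mathcal C_n$ be a family of pairwise non-isomorphic graphs with a common output. They have the same number $\nu\le n$ of nodes. Since $h_v^{(l+1)}$ determines $h_v^{(l)}$, they have the same multiset of representations at every layer. We may assume they are wide, as otherwise $|\mathcal F|=1$.

The number of distinct representations is nondecreasing and lies between $1$ and $n$. It is therefore the same at layers $l$ and $l+1$ for some $l<n$. Call $h_v^{(l)}$ the *colour* of $v$. Throughout $\mathcal F$, the colour of a node determines its coloured card, by a rule known to the decoder. All cards in this proof are coloured.

Fix a colour of least multiplicity, let $X$ be its class, and put $q=\lfloor\nu/|X|\rfloor$. There are at most $q$ colours. Join two colours if they occur on adjacent nodes. This graph of colours is connected. Every walk in it can be followed in $G$ from any node of the starting colour. Consequently:

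- every node is within distance $q$ of a node of each colour, so $V$ is $q$-homogeneous;
- the colour of $v$ determines $d(v,X)$.

We will choose, in each $G\in\mathcal F$, centres $x_1,\dots,x_m$ with $m\le m_0:=\lfloor48t\rfloor+1$ such that:

- **(P1)** every node is within $3s$ of a centre;
- **(P2)** the card of each centre can be specified in $O(\log t)$ bits;
- **(P3)** if $d(x_i,x_j)\le14s$, the position of $x_i$ in the card of $x_j$ can be specified in $O(\log t)$ bits.

#### 7.3.1 The case $qt^{40}>s$

Here $|X|\le\nu/q<48t^{41}$. Choose a residue modulo $s$ that occurs least often among the distances $d(v,X)$. Let $X'$ consist of $X$ and all nodes with that residue. The same residue can be used throughout $\mathcal F$, so $X'$ is a union of colour classes known to the decoder. It has at most $|X|+n/s=t^{O(1)}$ nodes. Following a shortest path to $X$ shows that every node is within $s$ of $X'$.

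Take as centres a maximal subset of $X'$ with pairwise distances greater than $2s$. Their $s$-balls are disjoint and have more than $s$ nodes each, so $m\le n/s$. Maximality gives (P1). A centre has one of at most $|X'|$ colours, and one of at most $|X'|$ positions in any card. This gives (P2) and (P3).

#### 7.3.2 The case $qt^{40}\le s$

Take $\rho$ and the cycle $Z=(z_0,\dots,z_{N-1})$ from Lemma 3. For $1\le i\le m=\lceil N/s\rceil$, choose $x_i\in X$ within distance $q\le\rho$ of $z_{(i-1)s}$. Then $m\le m_0$ and (P1) holds. All centres have the same known card, so (P2) holds too.

For (P3), we first estimate $N$. The number $b=|B(x,s)|\ge s$ is the same for all $x\in X$ and is known to the decoder. Each $z\in Z$ is within $\rho$ of $X$, so

$$|B(z,s-\rho)|\le b\le|B(z,s+\rho)|.$$

Every node is within $2\rho$ of $Z$, which is isometric and has length at least $5s$. Hence every node lies in at least $2s-6\rho$ of the balls on the left, and in at most $2s+7\rho$ of those on the right. Summing over $z$ gives

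$$\nu(2s-6\rho)\le Nb\le\nu(2s+7\rho).$$

Thus the known number $N^*=2s\nu/b$ satisfies $|N-N^*|\le7\rho\nu/b=O(t\rho)$. The decoder can compute

$$\delta_{ij}=\min\{|i-j|s,\ N^*-|i-j|s\},$$

and $|d(x_i,x_j)-\delta_{ij}|\le\varepsilon$ for some $\varepsilon=O(t\rho)$.

Next we show that this estimate leaves few possibilities. The number $|X\cap B(v,3\rho)|$ depends only on the colour of $v$, and that colour occurs within $\rho$ of any node $u$. So $|X\cap B(v,3\rho)|\le|X\cap B(u,4\rho)|$ for all $u$. Averaging over $u$ and using Lemma 3(i), we get

$$|X\cap B(v,3\rho)|\le\frac1\nu\sum_{x\in X}|B(x,4\rho)|\le\frac{240t\rho}{q}\le3t^{41}.\tag{4}$$

Consider the nodes $x$ with $|d(x,x_j)-\delta_{ij}|\le\varepsilon$. Each is within $2\rho$ of a node of $Z$ whose distance from $z_{(j-1)s}$ differs from $\delta_{ij}$ by at most $\varepsilon+3\rho$. Those nodes of $Z$ form at most two arcs of length $O(t\rho)$. So the nodes $x$ are covered by $O(t)$ balls of radius $3\rho$. By (4), only $O(t^{42})$ of them lie in $X$.

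The decoder lists the $X$-nodes in the card of $x_j$ by increasing value of $|d(\cdot,x_j)-\delta_{ij}|$, breaking ties by position. The rank of $x_i$ in this list is $O(t^{42})$. This proves (P3).

#### 7.3.3 Choosing the radii

Writing down even one radius could cost about $\log k$ bits. We avoid this cost by using the same radii for a large part of $\mathcal F$.

Fix the centres in every $G\in\mathcal F$. Draw $a_1,\dots,a_{m_0}$ independently and uniformly from $I$. By (P1), the first $m$ of these radii give a layout of $G$. By Lemma 2, applied conditionally on the earlier radii, all $m$ are good with probability at least $3^{-m_0}$. Hence one sequence is good for a subfamily $\mathcal F'$ with $|\mathcal F'|\ge3^{-m_0}|\mathcal F|$.

Fix this sequence as part of the decoder for $\mathcal F'$. By (P2), the number $m$ and the cards of the centres take $O(t\log t)$ bits. Lemma 1 makes $O(t\log t)$ queries. By (P3) and the goodness of the radii, each answer takes $O(\log t)$ bits. Therefore

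$$\log|\mathcal F|\le m_0\log3+O(t\log^2t)=O(t\log^2t).\qquad∎$$

### 7.4 Proof of Theorem 2

#### 7.4.1 Part (a): $n\le2k$

A connected graph with at most $2k$ nodes equals $D_k(v)$ for some $v$. To see this, take a spanning tree. Either it has radius at most $k-1$, or it is a path on $2k$ nodes. In the second case, at most one node has distance $k$ from a middle node, and none is farther.

So every component occurs as a card, and a card with the most edges is an entire component. Remove the cards of this component from the deck and repeat. ∎

#### 7.4.2 Part (b): $\log n\le k\le n/2$

We may assume $G$ is wide. The *type* of $v$ is the isomorphism class of $G[v,9s]$. Call $v$ *rare* if at most $\theta=48t^{41}$ nodes have its type.

Take a maximal set $y_1,\dots,y_m$ of nodes with pairwise distances greater than $2s$. The balls $B(y_i,s)$ are disjoint, so $m\le48t$. The balls $B(y_i,2s)$ cover $V$. Call the index $i$ *rare* if $B(y_i,4s)$ contains a rare node, and *repetitive* otherwise.

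**Repetitive regions are homogeneous.** Let $i$ be repetitive and put $Y=B(y_i,4s)$. At most $q=\lfloor n/\theta\rfloor$ types occur in $Y$. Thus $q\ge1$ and $qt^{40}\le k/48\le s$.

Let $u,v\in Y$. Since $Y$ is connected, there are types $\tau_0,\dots,\tau_p$ with $p<q$, leading from the type of $u$ to that of $v$, such that consecutive types occur on adjacent nodes. We construct a walk $u=u_0,\dots,u_p$ in which $G[u_j,9s-j]$ is isomorphic to the ball of that radius in $\tau_j$.

Given $u_j$, choose adjacent nodes $w,w'$ of types $\tau_j,\tau_{j+1}$. Let $u_{j+1}$ be the image of $w'$ under an isomorphism $G[w,9s-j]\to G[u_j,9s-j]$. This isomorphism restricts to the balls of radius $9s-j-1$ about $w'$ and $u_{j+1}$, as required.

Since $p<q\le s$, we obtain $G[u_p,8s]\cong G[v,8s]$. So $Y$ is $q$-homogeneous, and Lemma 3(ii) applies to $y_i$.

**The layout.** Process the indices in order.

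- If $i$ is rare, let $x_i$ be a rare node of $B(y_i,4s)$, and choose a good radius $a_i\in I$.
- If $i$ is repetitive, let $x_i=y_i$, and choose $a_i\in\{2s,2s+3,\dots,3s-3\}$ with the smallest shell. Then $|T_i|\le3|B(y_i,3s)|/s\le336|B(y_i,s)|/s$.

In both cases $B(x_i,a_i)\supseteq B(y_i,2s)$, so this is a layout. Rare indices contribute $O(t\log t)$ to $\sum_i|T_i|$. Repetitive indices contribute at most $336n/s=O(t)$.

**The description.** For each index, give the card of its centre, its radius, and whether it is rare. This takes $O(t\log n)$ bits. Now apply Lemma 1.

There are $O(t)$ queries $(i,j,v)$ with $i$ repetitive. We answer each directly in $O(\log n)$ bits.

There are $O(t\log t)$ queries with $i$ rare. For these, the decoder knows the type of $x_i$. In the card of $x_j$ it can read the type of every node within $14s$ of the root, which leaves at most $\theta$ candidates for $x_i$. We specify the correct one and use the last assertion of Lemma 1, at a cost of $O(\log t)$ bits per query.

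The total is $O(t\log n+t\log^2t)$. ∎

#### 7.4.3 Part (c): arbitrary $k$

Repeatedly choose a remaining node $x_j$ and grow balls about it in the remaining graph. For some $a\in\{0,\dots,k-1\}$, the ball of radius $a+1$ is at most $n^{1/k}$ times as large as the ball of radius $a$. Call the smaller ball $C_j$ and the larger one $P_j$, and delete $C_j$. Then $\sum_j|P_j|\le n^{1+1/k}$.

The edges within $P_j$ that meet $C_j$ all appear in the card of $x_j$. As $j$ varies, they cover $E$. Label the nodes of $G$ arbitrarily by elements of $\{1,\dots,n\}$. For each $j$, give the card of $x_j$. For each node of $P_j$, give its label, its position in that card, and whether it lies in $C_j$. These $O(n^{1+1/k}\log n)$ bits determine $G$. ∎

### 7.5 Proof of Theorem 3

We first construct large families of coverings.

**Lemma 4.** *Let $F$ be connected, with $m$ nodes, $e\ge m$ edges and girth at least $g$. Let $p\ge2$ and $\ell\ge1$ be integers with $g\ell\ge2k+2$. There are at least $(p!)^{e-m}/(pm)!$ pairwise non-isomorphic connected graphs on $p(m+(\ell-1)e)$ nodes on which every network in $\mathcal G(L_k)$ is constant.*

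*Proof.* Replace each node of $F$ by $p$ copies, and each edge by a perfect matching between the copies of its ends. Use the identity matching on a spanning tree and a cyclic shift on one further edge. This makes the result connected. The other $e-m$ matchings are arbitrary, giving $(p!)^{e-m}$ labelled graphs. Each isomorphism class contains at most $(pm)!$ of them.

Now replace every edge by a path with $\ell$ edges. This preserves non-isomorphism. For cycles that is clear. In any other connected graph, the original nodes are exactly those whose distance from a fixed node of degree other than 2 is divisible by $\ell$.

Each resulting graph is a $p$-fold covering of the subdivision $F'$ of $F$, and both have girth at least $2k+2$. In either graph, $L_k(v)$ is the tree of non-backtracking walks of length at most $k$ from $v$. The covering map therefore restricts to an isomorphism on every such region. By induction on the layers, each node has the same representation as its image in $F'$. The output is always $p$ copies of the output on $F'$. ∎

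**Lemma 5.** *Let $\Delta\ge32$, $g\ge3$, $m\ge\Delta^g$ and $\ell\ge1$ be integers with $g\ell\ge2k+2$ and $m^2(1+(\ell-1)\Delta/2)\le n$. Then every $f\in\mathcal G(L_k)$ has $\alpha(f,\mathcal C_n)\ge(\Delta/16)m^2\log m$.*

*Proof.* Start from an $m$-cycle. Add edges for as long as possible while keeping the maximum degree at most $\Delta$ and the girth at least $g$. In the final graph, any two nodes of degree below $\Delta$ are within distance $g-2$. There are therefore at most $\Delta^{g-1}\le m/2$ such nodes, so $\Delta m/4\le e\le\Delta m/2$.

Apply Lemma 4 with $p=m$. Since $\log m!\ge\frac34m\log m$ for these $m$, the logarithm of the family size is at least

$$\left(\frac34\left(\frac\Delta4-1\right)-2\right)m^2\log m\ge\frac\Delta{16}m^2\log m.\qquad∎$$

**Part (a).** Take

$$\Delta=32,\qquad g=\left\lfloor\frac{\log t}{20}\right\rfloor,\qquad\ell=\left\lceil\frac{2k+2}{g}\right\rceil,\qquad m=\left\lfloor\sqrt{\frac{n}{16\ell}}\right\rfloor.$$

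For $t_0$ large we have $g\ge3$. Since $g\le k$, we have $\ell\le5k/g$, and hence $n/(16\ell)\ge tg/80$. Enlarging $t_0$ if necessary, we get $m\ge t^{1/4}\ge32^g$ and $m^2=\Omega(t\log t)$. Lemma 5 now gives $\Omega(t\log^2t)$.

**Part (b).** If $t\ge n^{1/4}$, then $t\ge t_0$ for $n_0$ large, and (a) suffices. Assume $t<n^{1/4}$, so that $k>n^{3/4}\ge8$.

Put $p=\lfloor0.4t\rfloor$. Then $p\ge2$, $p-1\ge t/10$ and $p(2k+2)\le0.9n$. Consider disjoint unions of $p$ cycles, each of length at least $2k+2$, with $n$ nodes in total. In all of them, every region $L_k(v)$ is the same rooted path. So they all receive the same output.

We may choose the first $p-1$ lengths freely between $2k+2$ and $2k+2+k/4$, because $pk/4\le n/10$. The number of isomorphism classes is therefore at least

$$\frac{(k/4)^{p-1}}{p!}\ge\left(\frac{k}{4p}\right)^{p-1}\ge\left(\frac{\sqrt n}{2}\right)^{t/10}.$$

This gives $\Omega(t\log n)$. The term $t\log^2t$ follows from (a) when $t\ge t_0$, and it is $O(t\log n)$ otherwise.

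**Part (c).** Take $g=2k+2$, $\ell=1$, $m=\lfloor\sqrt n\rfloor$ and $\Delta=\lfloor m^{1/g}\rfloor$. If $\Delta\ge32$, Lemma 5 gives the first bound. Otherwise $n^{1/(4k+4)}=O(1)$. In that case regard $f$ as a member of $\mathcal G(L_{\lceil\log n\rceil})$. Part (a) then gives $\Omega(n\log n)$, as required.

For the second bound, take a graph supplied by the girth conjecture on $m=\lfloor n/2\rfloor$ nodes, and add bridges to make it connected. Lemma 4 with $p=2$ and $\ell=1$ gives

$$\alpha(f,\mathcal C_n)\ge e-m-n\log n=\Omega_k(n^{1+1/k}).$$

**Part (d).** Suppose $f$ has $\lambda$ layers, and put $r=\lambda k\le n/7$. The final representation of $v$ depends only on $G[v,r]$.

Consider the $n$-node trees formed by joining three paths at a common end, each path having at least $2r+2$ edges. The balls about nodes within $r$ of the branching node or of a leaf do not depend on the three lengths. Every other ball is a path rooted at its middle. So all these trees receive the same output.

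At least $n/7-7$ further edges can be distributed freely among the three paths. This gives $\Omega(n)$ non-isomorphic trees, and hence $\alpha(f,\mathcal C_n)\ge\log n-O(1)$. ∎
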